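# Hölder exponents of sharp order for Lipschitz equality constraints with one degree of freedom or one parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $m\ge2$ Lipschitz equations $F(x)=y$ in $n>m$ unknowns whose Jacobians lie in a compact convex set of matrices of rank $m$. For $n=m+1$ we prove that $F$ has $\alpha$-Hölder local right inverses for every $\alpha<1/m$, however badly the system is conditioned. For every $n$, the same exponents are attained along Lipschitz curves of right-hand sides, with both end solutions prescribed. Both statements fail for every $\alpha>2/(m+1)$. For $n=m+1$ and Jacobians in a given open convex cone of full rank matrices, the critical exponent is exactly the reciprocal of the supremum of the Hausdorff dimensions of the feasible sets.

## 1 Introduction

Exactness of a penalty function is usually proved by moving a point to a nearby solution of the constraints. For the penalty functions of Huyer and Neumaier [9] and of Liu and Zhao [12], this is done by completing the constraint map $F$ to a local diffeomorphism $x\mapsto(F(x),Bx)$; see [12, Lemma 3.1]. The paper [12] ends by proposing an extension to nonsmooth data by means of generalized gradients. This raises the question of how regularly nonsmooth constraints can be solved.

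The natural hypothesis is that every matrix in Clarke's generalized Jacobian $\partial F(x^*)$ has rank $m$. For $n=m$ it gives a Lipschitz inverse [3]. For $n>m$, Pourciau [14] proved an open mapping theorem. However, a single matrix $B$ completing all the matrices of a convex set need not exist [2, 10], so the argument of [12] is unavailable. Even the existence of a continuous right inverse was a long-standing question, settled by Arutyunov, Izmailov and Zhukovskiy [1]. That is the closest earlier result known to us.

In this paper we ask which Hölder exponent the rank condition guarantees by itself, without bounds on the conditioning. In two settings we show that the answer lies between $1/m$ and $2/(m+1)$:

- right inverses, when $n=m+1$;
- solutions along a curve with prescribed ends, for any $n>m$.

In particular, Lipschitz right inverses need not exist when $2\le m<n$. In the first setting we also prove the exact formula

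$$\alpha(\mathcal C)=1/d(\mathcal C).$$

Here $\mathcal C$ is any open convex cone of full rank matrices, $\alpha(\mathcal C)$ is the critical exponent for maps with Jacobians in a compact part of $\mathcal C$, and $d(\mathcal C)$ is the supremum of the dimensions of their feasible sets.

Several ideas come from elsewhere. The ordering of a connected set goes back to Eilenberg [5]. Our example was suggested by the product construction of 2-increasing sequences in Loh's problem; see [7]. The right inverse is the boundary of a future set, as in causality theory [8]. The obstruction uses a function of Whitney's type [15], which is flat but not constant on an arc.

Section 2 introduces the constraints, studies their feasible sets and gives the example. Section 3 proves the existence theorems and their converse.

**Notation** We write $\|\cdot\|$ for the Euclidean and operator norms, $B(p,r)$ for the closed ball, and $Q=[-1,1]^n$. Dimension means Hausdorff dimension. For a set $K$ of matrices, $K_\delta$ is its closed $\delta$-neighborhood. Throughout, $2\le m<n$, and Hölder exponents lie in $(0,1]$.

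## 2 Regular Lipschitz constraints

A nonempty set $K\subset\mathbb R^{m\times n}$ is *regular* if it is compact and convex and all its elements have rank $m$. Then $K_\delta$ is regular for small $\delta$. A *$K$-map* is a Lipschitz map $F:\mathbb R^n\to\mathbb R^m$ with $F'(x)\in K$ almost everywhere. Its *fibers* are the feasible sets $F^{-1}(y)$.

Mollification shows that locally uniform limits of $K$-maps are $K$-maps, and that for all $x,x'$,

$$F(x')-F(x)=A(x'-x)\quad\text{for some }A\in K. \tag{2.1}$$

The class is invariant under the rescalings $x\mapsto(F(p+\rho x)-q)/\rho$, $\rho>0$.

**Lemma 2.1** *Given a regular $K$ and $\delta>0$, there is $\Lambda>1$ with the following property. Let $F,G$ be Lipschitz on $B(p,\Lambda\rho)$, with derivatives in $K$ and $F(p)=G(p)$. Then some Lipschitz map with derivative in $K_\delta$ equals $G$ on $B(p,\rho)$ and $F$ on the boundary of $B(p,\Lambda\rho)$.*

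*Proof* For $\eta>0$, the function

$$\varphi(t)=\min\{1,\max\{0,1-\eta\log(t/\rho)\}\} \tag{2.2}$$

equals $1$ for $t\le\rho$, vanishes for $t\ge e^{1/\eta}\rho$, and satisfies $t|\varphi'(t)|\le\eta$. Put $L=\max_K\|A\|$. Since $\|G(x)-F(x)\|\le2L\|x-p\|$, the map $F+\varphi(\|x-p\|)(G-F)$ works with $\eta=\delta/(2L)$. ∎

If $F$ is Lipschitz near $x^*$ and $\partial F(x^*)$ has full rank, then $F'\in(\partial F(x^*))_\delta$ near $x^*$. By Lemma 2.1, $F$ agrees near $x^*$ with a $(\partial F(x^*))_{2\delta}$-map that is affine outside a ball. Thus local questions reduce to $K$-maps.

The next lemma is a form of the known covering and continuous selection theorems [1, 14]. Its error bound gives local exactness of $f+\sigma\|F\|$ for Lipschitz $f$, and hence of the Huyer–Neumaier function in the form studied in [4].

**Lemma 2.2** *For regular $K$ there is $C_0$ such that every $K$-map admits a continuous $\pi:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ with*

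$$F(\pi(x,y))=y,\qquad\|\pi(x,y)-x\|\le C_0\|F(x)-y\|.$$

*In particular, the fibers are connected.*

*Proof* For a unit vector $u$, the compact convex set $\{A^Tu:A\in K\}$ misses $0$. Hence some unit vector $w$ satisfies $\langle u,Aw\rangle>0$ for all $A\in K$, and this persists for nearby $u$. A partition of unity on the sphere gives a positively homogeneous Lipschitz map $v:\mathbb R^m\to\mathbb R^n$ and $c_0>0$ with

$$\|v(u)\|\le\|u\|,\qquad\langle u,Av(u)\rangle\ge c_0\|u\|^2\quad(A\in K). \tag{2.3}$$

Solve $\dot z=-v(F(z)-y)$, $z(0)=x$. By (2.1) and (2.3), $\|F(z(t))-y\|\le e^{-c_0t}\|F(x)-y\|$. So $z(t)$ converges as $t\to\infty$, locally uniformly in $(x,y)$. Its limit is the required $\pi(x,y)$, with $C_0=1/c_0$. ∎

### 2.1 Order on the feasible set

For the rest of Section 2, let $n=m+1$. Define $X(A)$ by $\langle X(A),w\rangle=\det\binom{A}{w^T}$. For $A$ of rank $m$, this vector spans $\ker A$. For regular $K$ put

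$$N(K)=\{tX(A):t>0,\ A\in K\}.$$

This cone is disjoint from its negative. Indeed, suppose $X(A)$ and $X(A')$ have opposite directions. All matrices on the segment $[A,A']$ then have the same kernel. So $X$ stays on one line along the segment and must vanish somewhere, which is impossible.

By compactness there is $c\in(0,1]$ such that

$$\|w+w'\|\ge c(\|w\|+\|w'\|)\qquad(w,w'\in N(K)\cup\{0\}). \tag{2.4}$$

Suppose $K_\delta$ is regular, $A\in K$, $w\ne0$ and $\|Aw\|\le\delta\|w\|$. Then $A-Aww^T/\|w\|^2$ belongs to $K_\delta$ and annihilates $w$. With (2.4), this shows that $N(K_\delta)$ contains all directions within some fixed angle of $N(K)$. With (2.1), it shows that for a $K$-map and $x\ne x'$,

$$\|F(x')-F(x)\|\le\delta\|x'-x\|\ \Longrightarrow\ x'-x\in\pm N(K_\delta). \tag{2.5}$$

For points of one fiber, write $x\prec x'$ if $x'-x\in N(K)$. Enlarging $K$ to another regular set does not change this relation.

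**Lemma 2.3** *The relation $\prec$ totally orders each fiber of a $K$-map. Each order interval $[x,x']$ is compact and connected, with diameter at most $C_1\|x'-x\|$, where $C_1$ depends only on $K$.*

*Proof* Let $Z$ be the fiber over $y$, and let $p\in Z$. By (2.1), $Z\setminus\{p\}$ is the disjoint union of the relatively open sets $\{z\prec p\}$ and $\{z\succ p\}$. Since $Z$ is connected, each of them becomes connected when $p$ is added.

If $x\prec p$, the connected set $\{z\succeq p\}$ misses $x$ and meets $\{z\succ x\}$. It therefore lies in $\{z\succ x\}$, which proves transitivity. Splitting the connected set $\{z\succeq x\}$ at $x'$ shows that $[x,x']$ is connected. It is also closed.

Finally, $\pi(\cdot,y)$ maps the line segment from $x$ to $x'$ onto a connected subset of $Z$ containing both points. This subset must contain $[x,x']$, and Lemma 2.2 bounds its diameter. ∎

### 2.2 Dimension of the feasible set

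Let $\mathcal C$ be a nonempty open convex cone of $m\times(m+1)$ matrices of rank $m$. Every regular $K$ lies in such a cone. A *$\mathcal C$-map* is a $K$-map for some regular $K\subset\mathcal C$. Let $d(\mathcal C)$ be the supremum of the dimensions of the fibers of $\mathcal C$-maps. Then

$$1\le d(\mathcal C)\le m. \tag{2.6}$$

The lower bound comes from linear maps. For the upper bound, fix $u\ne0$. By (2.3), the kernels of the matrices in $K$ make an angle bounded below with $v(u)$. Hence orthogonal projection along $v(u)$ is bi-Lipschitz on every fiber.

**Lemma 2.4** *Let $A\in K$, and let $\Phi$ be a $K$-map equal to $Ax$ outside $Q$. Suppose $\Phi(x)=A(x-p_j)$ on each of $T\ge2$ disjoint cubes $p_j+\rho Q\subset Q$. Then some $K$-map has a fiber of dimension at least $\log T/\log(1/\rho)$.*

*Proof* Put $\Phi_0(x)=Ax$. Let $\Phi_{k+1}$ equal $\rho\Phi_k((x-p_j)/\rho)$ on the $j$th cube, and $\Phi$ elsewhere. These $K$-maps converge uniformly to a $K$-map $\Psi$ with $\Psi(p_j+\rho x)=\rho\Psi(x)$ on $Q$. Hence $\Psi$ vanishes on the self-similar set generated by the cubes, which has the stated dimension [13, Chapter 4]. ∎

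**Lemma 2.5** *Let $K\subset\mathcal C$ be regular and $d>d(\mathcal C)$. There is $V\ge1$ such that*

$$\sum_{i<k}\|x_{i+1}-x_i\|^d\le V\|x_k-x_0\|^d$$

*whenever $x_0\prec\dots\prec x_k$ lie in a fiber of a $K$-map.*

*Proof* Suppose a $K$-map vanishes at $T\ge2$ points $p_j$ whose mutual distances lie in $[\rho,1]$, with $p_1=0$. Fix $A\in K$ and $\delta$ with $K_\delta\subset\mathcal C$.

By Lemma 2.1, we can change the map inside each $B(p_j,\rho/3)$ so that it equals $A(x-p_j)$ on $B(p_j,\rho/(3\Lambda))$. We can also change it outside $B(0,2)$ so that it equals $Ax$ outside $B(0,2\Lambda)$. After rescaling, Lemma 2.4 gives

$$T\le(6\sqrt n\,\Lambda^2/\rho)^{d(\mathcal C)}.$$

Now normalize $\|x_k-x_0\|=1/C_1$, so that the sequence has diameter at most $1$. Consider the steps with length in $(2^{-j-1},2^{-j}]$. By Lemma 2.3, their initial points are at least $2^{-j-1}/C_1$ apart. There are therefore $O(2^{jd(\mathcal C)})$ such steps. Summing over $j\ge0$ finishes the proof. ∎

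The following example shows that the bound (2.6) has the right order.

**Proposition 2.1** *For every $d<(m+1)/2$ there is a cone $\mathcal C$ with $d(\mathcal C)>d$.*

*Proof* Let $A$ have columns $a_1,\dots,a_n$, consisting of the $m$ coordinate vectors and the negative of their sum. Choose $\eta\in(0,1)$ so that any $m$ of them stay independent when each is moved by at most $2\eta$. For large $\kappa$, put

$$b=\frac{\eta}{4\sqrt m},\qquad S=\frac{\kappa^2}{b^n\eta^2}.$$

Let $K$ consist of the matrices with columns $\tau_ia_i+w_i+z_i$ such that, for some $\theta_l\ge0$ with $\sum_l\theta_l\le1$,

$$1+b^nS\sum_{l>i}\theta_l\le\tau_i\le1+S,\qquad\|w_i\|\le\eta\tau_i,\qquad\|z_i\|\le\kappa\theta_i.$$

This set is compact and convex, and it contains $A$. Call column $l$ *bad* if $\|z_l\|>\eta\tau_l$. Then $\theta_l>\eta/\kappa$, so every $i<l$ has $\tau_i>\kappa/\eta$ and is not bad. Hence at most one column is bad, and the other columns have rank $m$. Thus $K$ is regular.

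Define two continuous piecewise linear functions of period $1/\kappa$.

- The function $\omega$ equals $St$ for $|t|\le1/S$ and decreases linearly from $1$ to $-1$ on the rest of the period, where $|\omega'|\le4\kappa$.
- The function $\beta$ equals $1$ for $|t|\le1/(2S)$, vanishes for $1/S\le|t|\le1/(2\kappa)$, and is linear in between.

Put

$$\chi(x)=\prod_j\min\{1,\max\{0,2-2|x_j|\}\},\qquad\chi_i(x)=\chi(x)\prod_{j<i}\beta(x_j),$$

$$\Phi(x)=\sum_i\big(x_i+b^i\chi_i(x)\omega(x_i)\big)a_i.$$

We check that $\Phi'\in K$ almost everywhere. Call $j$ *steep* if $x_j$ is within $1/S$ of $\kappa^{-1}\mathbb Z$. In column $j$, the terms containing $\partial_j\chi$ have total norm at most $4b\sqrt m=\eta$. The terms containing $\beta'(x_j)$ occur only for steep $j$, and have total norm at most $\eta b^j\chi_jS$.

Thus a steep column has the required form with $\tau_j=1+b^j\chi_jS$ and $z_j=0$. Any other column has $\tau_j=1$ and $\|z_j\|\le\kappa\chi_j$. If $l$ is the first index that is not steep, then $\chi_j=0$ for $j>l$ and $\chi_j\ge\chi_l$ for $j<l$. We may take $\theta_l=\chi_l$ and all other $\theta_j=0$. If all indices are steep, take $\theta=0$.

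There are at least $(b^n\kappa/4)^n$ points $q\in\kappa^{-1}\mathbb Z^n$ with $\max_i|q_i|\le b^n/4$. On $q+Q/(2S)$ we have

$$\Phi(x)=\sum_i\lambda_i(x_i-p_i)a_i,\qquad\lambda_i=1+b^iS,\quad p_i=q_i-q_i/\lambda_i.$$

With $r=1/(4S)$ we have $|p_i-q_i|\le r$, so this formula holds on $p+rQ$.

It remains to reduce the slopes $\lambda_i$ to $1$. On $p+rQ$, write $x=p+r\xi$ and subtract from $\Phi$ the map

$$r\chi(\xi)\sum_i(\lambda_i-1)\psi(\xi_i)a_i,\qquad\psi(t)=\max\{-b^n,\min\{b^n,t\}\}.$$

If $|\xi_j|<1/2$, the new $j$th column is $\tau a_j$ with $1\le\tau\le\lambda_j$. If $|\xi_j|>1/2$, it differs from $\lambda_ja_j$ by at most $\eta b^nS\le\eta\lambda_j$. So the result is still a $K$-map. It equals $Ax$ outside $Q$ and $A(x-p)$ on each cube $p+b^nrQ$.

Lemma 2.4 now applies with $T\ge(b^n\kappa/4)^n$ and with $\rho$ a constant multiple of $\kappa^{-2}$. As $\kappa\to\infty$, the resulting lower bound on the dimension tends to $n/2$. ∎

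## 3 Hölder exponent of the solutions

We first prove two existence theorems and then a converse.

**Theorem 3.1** *Let $n>m$ be arbitrary, $K$ regular, $F$ a $K$-map and $\alpha<1/m$. Let $y:[0,1]\to\mathbb R^m$ be $\ell$-Lipschitz, with $F(x_0)=y(0)$ and $F(x_1)=y(1)$. Then there is an $\alpha$-Hölder curve $x(t)$ from $x_0$ to $x_1$ with $F(x(t))=y(t)$. Its Hölder constant is at most $C(K,\alpha)(\|x_1-x_0\|+\ell)$.*

*Proof* We first claim that, for every large integer $k$, any two points $x,x'$ of a fiber can be joined by $k$ steps within the fiber, each of length at most $Ck^{-1/m}\|x'-x\|$. Here $C$ depends only on $K$.

Normalize $F(x)=F(x')=0$ and $\|x'-x\|=1$. With $v$ from (2.3), put

$$H(t,u)=F\big(x+t(x'-x)+v(u)\big).$$

For a unit vector $u$, the function $s\mapsto\langle u,H(t,su)\rangle$ increases on $s\ge0$ at rate at least $c_0$. Hence $\langle u,H(t,u)\rangle>0$ for $t\in[0,1]$ and $\|u\|=R$, where $R$ depends only on $K$. Also, $H(0,\cdot)$ and $H(1,\cdot)$ vanish only at $0$.

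By the Leray–Schauder theorem [11], a homotopy on a ball with nonzero degree and no boundary zeros has a connected set of zeros joining $t=0$ to $t=1$. Here the degree is $1$, so such a set $E$ joins $(0,0)$ to $(1,0)$.

On the $\varepsilon$-neighborhood of $E$ we have $\|H\|=O(\varepsilon)$. This neighborhood therefore meets each ray $\{(t,su):s\ge0\}$ in length $O(\varepsilon)$, and so has volume $O(\varepsilon)$ in $\mathbb R^{m+1}$. A maximal $\varepsilon$-separated subset of $E$ thus has $O(\varepsilon^{-m})$ points. By connectedness, $O(\varepsilon^{-m})$ steps of length at most $3\varepsilon$ join $(0,0)$ to $(1,0)$ in $E$. Mapping them to $\mathbb R^n$, and repeating points if necessary, proves the claim.

Fix $k$ with $Ck^{-1/m}\le k^{-\alpha}/2$. We define $x(t)$ on successive $k$-adic grids. Suppose it is defined at $t$ and $t'=t+k^{-j}$. Join $x(t)$ to $\pi(x(t'),y(t))$ by points $z_0,\dots,z_k$ as in the claim, and put

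$$x(t+ik^{-j-1})=\pi\big(z_i,y(t+ik^{-j-1})\big),\qquad0<i<k.$$

For $0\le i\le k$, the value at $t+ik^{-j-1}$ is within $C_0\ell k^{-j}$ of $z_i$. The largest increment $D_j$ on the $j$th grid therefore satisfies

$$D_{j+1}\le\tfrac12k^{-\alpha}D_j+3C_0\ell k^{-j}.$$

It follows that $D_j\le C'(D_0+\ell)k^{-\alpha j}$. Summing increments over the grids gives the Hölder estimate, and $x(t)$ extends by continuity. ∎

**Theorem 3.2** *Let $n=m+1$, and let $F$ be Lipschitz near $x^*$ with $\partial F(x^*)\subset\mathcal C$. For every $\alpha<1/d(\mathcal C)$ there is an $\alpha$-Hölder map $s$ on a neighborhood of $F(x^*)$ such that $F(s(y))=y$ and $s(F(x^*))=x^*$.*

*Proof* We may assume that $x^*=0$, $F(0)=0$, and $F$ is a $K$-map that is affine outside a ball, with $K_\delta\subset\mathcal C$. Put $N=N(K_\delta)$ and $d=1/\alpha$. Take $c$ from (2.4) and $V$ from Lemma 2.5, both for $K_\delta$. Choose $\varepsilon,\eta>0$ with

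$$\varepsilon\le c\delta,\qquad C_0\varepsilon<c^2,\qquad2^{d-1}\eta V\le\varepsilon.$$

The *slope* of a pair $x\ne x'$ is $\|F(x')-F(x)\|/\|x'-x\|$.

*Step 1: three points.* Suppose that $x'-x\in N$ and $x''-x'\in N$, and that both pairs have slope at most $\varepsilon$. We show that $x''-x\in N$, with slope at most $\delta$.

Put $D=\|x'-x\|+\|x''-x'\|$. By (2.4), $\|x''-x\|\ge cD$. This gives the slope bound, and (2.5) gives $x''-x\in\pm N$.

Let $z=\pi(x,F(x'))$ and $z''=\pi(x'',F(x'))$. Since $\|z-x\|<c\|x'-x\|$, inequality (2.4) rules out $x'\preceq z$. Hence $z\prec x'$, and similarly $x'\prec z''$. By transitivity, $z''-z\in N$. If also $x-x''\in N$, then

$$c^2D\le\|(z''-z)+(x-x'')\|\le C_0\varepsilon D,$$

a contradiction.

*Step 2: chains.* For $x,x'\in B(0,1)$, write $x\to x'$ if

$$x'-x\in N,\qquad\|F(x')-F(x)\|\le\eta\|x'-x\|^d.$$

We claim that every chain $x_0\to\dots\to x_k$ with $k\ge1$ satisfies

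$$x_k-x_0\in N,\qquad\|F(x_k)-F(x_0)\|\le\eta V\|x_k-x_0\|^d. \tag{3.1}$$

In particular, its ends have slope at most $\varepsilon$.

The case $k=1$ is clear. For $k\ge2$, induction covers all pairs in the chain except $(x_0,x_k)$. Step 1, applied to $x_0,x_{k-1},x_k$, shows that $x_k-x_0\in N$ with slope at most $\delta$.

So $F$ is $\delta$-Lipschitz on the chain. By Kirszbraun's theorem [6, 2.10.43], this restriction has a $\delta$-Lipschitz extension $\Xi$ to $\mathbb R^n$. Then $F-\Xi$ is a $K_\delta$-map, and $x_0\prec\dots\prec x_k$ lie in its zero fiber. Adding the defining inequalities of the links and applying Lemma 2.5 proves (3.1).

*Step 3: the right inverse.* Choose $r>0$ with $C_0r(1+2/c)\le1/2$, and put $s_0(y)=\pi(0,y)$. Let $U$ be the set of ends of chains, including chains of length zero, that start in $s_0(B(0,r))$.

For $\|y\|\le r$, let $s(y)$ be the least point of the closure of $U\cap F^{-1}(y)$. It exists because this set is nonempty and compact and the order is closed.

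If $x\in U\cap F^{-1}(y)$ and $x\preceq s_0(y)$, then $x-s_0(y')$ and $s_0(y)-x$ lie in $N\cup\{0\}$ for some $\|y'\|\le r$. By (2.4), $\|s_0(y)-x\|\le2C_0r/c$. It follows that $\|s(y)\|\le1/2$.

Suppose now that $\|y'-y\|<\eta\|s(y')-s(y)\|^d$ for some $y,y'\in B(0,r)$. By (2.5), we may label them so that $s(y')-s(y)\in N$.

Since $F$ is affine outside a ball, each fiber contains a ray with direction in $-N$, and so has no least point. By Lemma 2.3, there are points $x'\prec s(y')$ arbitrarily close to $s(y')$. There are also points $x\in U\cap F^{-1}(y)$ arbitrarily close to $s(y)$. For sufficiently close choices the strict inequality persists, and (2.4) and (2.5) give $x\to x'$. Then $x'\in U$, contrary to the minimality of $s(y')$. Therefore

$$\|s(y')-s(y)\|\le\eta^{-\alpha}\|y'-y\|^\alpha.$$

Finally, if $s(0)\ne0$, some $x\in U\cap F^{-1}(0)$ precedes $0$, so $x\to0$. This gives a nontrivial chain from some $s_0(y')$ to $0$. By (3.1), $y'\ne0$ and $\|y'\|\le\varepsilon\|s_0(y')\|\le\varepsilon C_0\|y'\|$, which is impossible. ∎

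We turn to the converse. The idea is to build an arc that moves forward along the fibers at small scales but backward at large scales. Two lemmas are needed.

**Lemma 3.1** *Let $n=m+1$, let $K_{3\delta}$ be regular, and suppose some $K$-map has a fiber of dimension greater than $1$. For every $e\ne0$ there is a smooth embedded curve $\Gamma=\gamma(\mathbb R)$ with*

$$\gamma(t+1)=\gamma(t)-e,\qquad\gamma'(t)\in N(K_{2\delta}).$$

*On a tube of constant radius around $\Gamma$ there is a smooth $e$-periodic map $G$ with zero set $\Gamma$ and $G'\in K_{3\delta}$.*

*Proof* The cone $N(K_\delta)$ lies in no closed half-space $\{\langle\xi,w\rangle\ge0\}$. Otherwise, since it contains an angular neighborhood of $N(K)$, we would have $\langle\xi,w\rangle\ge c'\|w\|$ on $N(K)$ with $c'>0$. Then $\langle\xi,\cdot\rangle$ would be bi-Lipschitz on every fiber of a $K$-map, contrary to the hypothesis.

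By compactness, finitely many vectors $X(A_i)$ with $A_i\in K_\delta$ already lie in no such half-space. Take a smooth $1$-periodic path $A(t)$ in $K_\delta$ through the $A_i$. The vectors

$$\int_0^1\lambda(t)X(A(t))\,dt,$$

with $\lambda$ smooth, positive and periodic, form a convex cone lying in no such half-space. This cone is therefore $\mathbb R^n$. Choose $\lambda$ giving $-e$, and let $\gamma'=\lambda X(A)$.

Since $n\ge3$, a $C^1$-small perturbation makes $\gamma$ an embedded closed curve in $\mathbb R^n/\mathbb Ze$. Replace $A(t)$ by $A(t)(I-\tau\tau^T)$, where $\tau$ is the new unit tangent. Then $A(t)\in K_{2\delta}$, and $\gamma'(t)$ is still a positive multiple of $X(A(t))$.

Let $t(x)$ be the parameter of the nearest point of $\Gamma$, and put $G(x)=A(t(x))(x-\gamma(t(x)))$. Its zero set is $\Gamma$, and $G'(\gamma(t))=A(t)$. So a sufficiently thin tube works. ∎

**Lemma 3.2** *Let $1<d<d(\mathcal C)$. There are a regular $K^*\subset\mathcal C$, a matrix $A_0\in K^*$ with $e=X(A_0)$, and a $K^*$-map $F_1$ equal to $A_0x$ outside a cylinder around $\mathbb Re$. There are also a smooth $1$-periodic curve $y(t)$, disjoint sets $I_j$ $(j\in\mathbb Z)$ in the cylinder, and a real function $\theta$ on their union, such that:*

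(a) *$I_j$ is an order interval $[x_j^-,x_j^+]$ in a fiber of an auxiliary $K^*$-map, and $x_{j+1}^--x_j^+\in N(K^*)$;*

(b) *$F_1=y\circ\theta$ on $I_j$, $\theta(x_j^+)=\theta(x_{j+1}^-)$, and $|\theta(x)-\theta(x')|\le C\|x-x'\|^d$ on $I_j$;*

(c) *$x_{j+k}^-=x_j^--e$ for some integer $k\ge1$ and all $j$.*

*Proof* Take a $K$-map $\Psi$, with $K\subset\mathcal C$, whose zero set has dimension greater than $d$. By Frostman's lemma [13, Theorem 8.8], this set carries a compactly supported probability measure $\mu$ with $\mu(E)\le C(\operatorname{diam}E)^d$. After rescaling, $\Psi(0)=0$ and $\mu$ is supported in the open unit ball.

Fix $A_0\in K$ and $\delta$ with $K_{5\delta}\subset\mathcal C$. Take $\gamma$ and $G$ from Lemma 3.1 with $e=X(A_0)$. All sufficiently short forward chords of $\Gamma$ lie in $N(K_{3\delta})$.

*Step 1: inserting copies of $\Psi$.* For a large integer $k$, put $p_j=\gamma(j/k)$ and $r=c_1/k$. The constant $c_1$ is chosen so that the balls $B(p_j,3r)$ are disjoint. For large $k$, each ball lies in the tube and meets $\Gamma$ in one nearly straight arc. Let $x_j^-$ and $x_j^+$ be the points where $\Gamma$ enters and leaves $B(p_j,r)$.

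Use Lemma 2.1 to change $G$ inside each $B(p_j,r)$ so that it equals $\rho\Psi((x-p_j)/\rho)$ on $B(p_j,\rho)$, where $\rho=r/\Lambda$. The new map $G_k$ has derivative in $K_{4\delta}$. Its zero set $Z$ consists of the sets $I_j=Z\cap B(p_j,r)$ and the arcs $J_j\subset\Gamma$ from $x_j^+$ to $x_{j+1}^-$.

For large $k$, the restriction of $G_k$ to $B(p_j,2r)$ extends to a $K_{5\delta}$-map. Indeed, interpolating between $G$ and its linearization at $p_j$ over the radii $2r$ to $3r$ changes the derivative by $O(r)$.

In the zero fiber of this extension we have $x_j^-\prec p_j\prec x_j^+$. The sets of points before $x_j^-$, strictly between $x_j^-$ and $x_j^+$, and after $x_j^+$ are connected and miss the boundary of $B(p_j,r)$. The middle one contains $p_j$, and the other two contain points of $\Gamma$ outside the ball. Hence $I_j=[x_j^-,x_j^+]$.

*Step 2: a flat function.* Let $\mu_j$ be the image of $\mu$ under $x\mapsto p_j+\rho x$. Define

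$$\theta(x)=\frac{j+\mu_j\{z\preceq x\}}{k}\ \text{ on }I_j,\qquad\theta=\frac{j+1}{k}\ \text{ on }J_j.$$

The first formula is then valid on all of $Z\cap B(p_j,2r)$. There Lemma 2.3 gives

$$|\theta(x)-\theta(x')|\le k^{-1}\min\{1,C(\|x-x'\|/\rho)^d\}\le C'\|x-x'\|. \tag{3.2}$$

The constant $C'$ does not depend on $k$, because $k\rho$ does not.

On $Z$ put $\Xi(x)=A_0(\gamma(\theta(x))-x)$. Where $\operatorname{dist}(x,\Gamma)\ge2r$, put $\Xi=0$. Then $\|\Xi\|=O(r)$, which bounds the difference quotients of $\Xi$ for pairs at distance at least $r$. For large $k$, two points of $Z$ at smaller distance lie in one ball $B(p_j,2r)$ or on one arc $J_j$. In the first case (3.2) applies, and in the second $\theta$ is constant.

Hence $\Xi$ is Lipschitz with a constant $C_2$ independent of $k$. Extend it to $\mathbb R^n$ with the same constant.

*Step 3: the map $F_1$.* Put $M=C_2/\delta$. Since $\|G(x)\|=O(\operatorname{dist}(x,\Gamma))$, formula (2.2) gives a function $\phi$ of $\operatorname{dist}(x,\Gamma)$ with these properties: it is supported in the tube, it equals $1$ up to some distance $R_1>0$, and $M\|G\|\,\|\nabla\phi\|\le\delta$.

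Neither $M$ nor $R_1$ depends on $k$. Now fix a large $k$ with $3r<R_1$, and put

$$F_1(x)=A_0x+M\phi(x)G_k(x)+\Xi(x).$$

Within distance $R_1$ of $\Gamma$, we have $F_1'\in A_0+MK_{5\delta}$. Elsewhere, $F_1'\in K_\delta+M\phi K_{3\delta}$. So $F_1$ is a $K^*$-map for the regular set

$$K^*=\{tA:1\le t\le1+M,\ A\in K_{5\delta}\}\subset\mathcal C.$$

On $Z$ we have $F_1=y\circ\theta$, where $y=A_0\gamma$. This curve is periodic because $A_0e=0$. Property (a) follows from Step 1, (b) from (3.2), and (c) from $\gamma(t+1)=\gamma(t)-e$. ∎

**Theorem 3.3** *Let $n=m+1$ and $1/d(\mathcal C)<\alpha\le1$. There are a $\mathcal C$-map $F$ with $F(0)=0$ and smooth $1$-periodic curves $y_i$ tending uniformly to $0$, such that none of the equations $F(s(t))=y_i(t)$ has a $1$-periodic $\alpha$-Hölder solution. In particular, $F$ has no $\alpha$-Hölder right inverse on any neighborhood of $0$.*

*Proof* Choose $d$ with $1/\alpha<d<d(\mathcal C)$ and apply Lemma 3.2. Write $F_1(x)=A_0x+P(x)$, and put

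$$F(x)=A_0x+\sum_i\varepsilon_iP\big((x-z_i)/\varepsilon_i\big),\qquad y_i=A_0z_i+\varepsilon_iy.$$

Here $z_i\to0$ and $\varepsilon_i\to0$ are chosen so that the rescaled cylinders are disjoint and miss $\mathbb Re$. Then $F$ is a $K^*$-map with $F(0)=0$.

By rescaling, it suffices to rule out a periodic $\alpha$-Hölder solution $s$ of $\hat F(s(t))=y(t)$, where $\hat F$ is a $K^*$-map equal to $F_1$ on the original cylinder. Suppose such an $s$ exists. Put $N=N(K^*)$, and on the sets $I_j$ define

$$\sigma(x)=x-s(\theta(x)).$$

By (b), $\sigma$ is continuous and is a difference of two points in one fiber of $\hat F$. So its values lie in $N\cup\{0\}\cup(-N)$.

Since $s$ is bounded, (c) and (2.4) show that $\sigma(x_j^-)\in N$ for all sufficiently negative $j$, and $\sigma(x_j^-)\in-N$ for all sufficiently large $j$. We get a contradiction by showing that $\sigma(x_j^-)\in N$ implies $\sigma(x_{j+1}^-)\in N$.

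Assume $\sigma(x_j^-)\in N$. If $\sigma$ vanishes somewhere on $I_j$, let $x$ be its least zero. By connectedness, $\sigma(x')\in N$ for all $x'\prec x$ in $I_j$, and such points come arbitrarily close to $x$. By (2.4) and (b),

$$c\|x-x'\|\le\|\sigma(x')+(x-x')\|=\|s(\theta(x))-s(\theta(x'))\|\le C\|x-x'\|^{\alpha d}.$$

This is impossible because $\alpha d>1$.

Hence $\sigma$ has no zero on $I_j$, and $\sigma(x_j^+)\in N$. By (a) and (b), the points $s(\theta(x_j^+))\prec x_j^+\prec x_{j+1}^-$ lie in one fiber of $\hat F$. Transitivity gives $\sigma(x_{j+1}^-)\in N$, as required. ∎

Let $\alpha(\mathcal C)$ be the supremum of the exponents $\alpha$ for which every $\mathcal C$-map has an $\alpha$-Hölder right inverse near each of its values.

**Theorem 3.4** *Let $m\ge2$.*

(i) *Every nonempty open convex cone $\mathcal C$ of $m\times(m+1)$ matrices of rank $m$ satisfies $\alpha(\mathcal C)=1/d(\mathcal C)$.*

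(ii) *Over all such cones,*

$$\frac1m\le\inf_{\mathcal C}\alpha(\mathcal C)\le\frac2{m+1}.$$

(iii) *For every $n>m$ and $\alpha>2/(m+1)$, there are a regular $K\subset\mathbb R^{m\times n}$ and a $K$-map that has no $\alpha$-Hölder right inverse near $0$. For this map, the conclusion of Theorem 3.1 also fails with exponent $\alpha$, for a smooth curve $y$.*

*Proof* Part (i) combines Theorems 3.2 and 3.3. Part (ii) follows from (i), (2.6) and Proposition 2.1.

For (iii), choose $\mathcal C$ with $d(\mathcal C)>1/\alpha$. Take $F$ from Theorem 3.3, and add $n-m-1$ variables on which it does not depend. Solutions of the enlarged system project to solutions of the original one. An $\alpha$-Hölder solution along $y_i$ on $[0,1]$ with $x_0=x_1$ would extend periodically, contradicting Theorem 3.3. ∎

## 4 Concluding remarks

With one degree of freedom, or along one parameter, the rank condition alone guarantees a Hölder exponent, and the optimal one has order $1/m$. With one degree of freedom, the dimension of the feasible sets in the class is the only obstruction.

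Two questions are not settled here. First, the bounds in Theorem 3.4(ii) differ by a factor smaller than $2$. By part (i), closing this gap is the same as finding the supremum of the dimensions of the fibers, which lies between $(m+1)/2$ and $m$. Second, for $n\ge m+2$ we do not know whether right inverses on a full neighborhood have an exponent depending only on $n$ and $m$.
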